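# Model-Free Thompson Sampling with an Urn: Square-Root Regret in SMARTs with Large Classes of Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Response-adaptive randomization in a sequential multiple assignment randomized trial (SMART) can be based on Thompson sampling from the approximate normal distribution of inverse probability weighted estimators of regime values. No outcome model is needed. However, the estimators are least precise for the regimes that the design neglects, so errors might reinforce themselves. We show that this feedback is controlled when the sampled regimes are accumulated in an urn whose initial balls call for uniform randomization. Consider $N$ independent and identically distributed subjects with bounded outcomes and any $m$ regimes, and suppose that uniform randomization gives each feasible treatment sequence probability at least $1/\kappa$. With a suitable initial urn, expected regret is at most of order $\sqrt{\kappa N}\log m$, up to powers of $\log N$ and an additive term for delayed outcomes. The design uses no inflation factor and needs one exact weighted value search per subject. A damped version, which uses polynomially many searches, attains the minimax order $\sqrt{\kappa N\log m}$ in the same sense and yields simultaneous confidence intervals that remain short for all nearly optimal regimes. Both regret bounds extend to classes of finite Vapnik–Chervonenkis dimension.

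## 1. Introduction

A treatment regime specifies how each of a patient's successive treatments is to be chosen from the information available at the time. Regimes are compared in sequential multiple assignment randomized trials (SMARTs; Murphy, 2005). Under fixed randomization, a constant fraction of subjects receives inferior treatment however strong the evidence against it becomes. Response-adaptive randomization (RAR) aims to reduce this loss.

The number of regimes of interest can be far larger than the number of treatment sequences. In the cancer pain SMART discussed by Norwood, Davidian, and Laber (2024), each subject is randomized twice between two options, and there are eight embedded regimes. If the rules may also use pain scores and other covariates, the number of regimes is essentially unlimited, although each subject still has four possible treatment sequences. A useful design should therefore depend only weakly on the number of regimes, both statistically and computationally.

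Cheung, Chakraborty, and Davidson (2015) base RAR for SMARTs on fitted Q-functions. The up-front method of Norwood et al. (2024) needs no such models. It estimates all regime values by inverse probability weighting (IPW), treats the normal approximation to these estimators as a confidence distribution, and applies Thompson sampling (TS; Thompson, 1933). Its in-trial benefit was shown by simulation. A theoretical guarantee faces the difficulty that regret is small only if some assignment probabilities tend to zero. The corresponding estimators then become unstable, and these same estimators determine later assignments.

Existing theory does not resolve this difficulty. Standard frequentist bounds for TS with covariates assume a correct outcome model and inflate the sampling variance (Agrawal and Goyal, 2013). For one stage without covariates, Dimakopoulou, Ren, and Zhou (2021) combine weighted estimators, TS and elimination, and obtain regret of order $m^2\sqrt{N\log N}$ with $m$ treatments. Bootstrap forms of TS have been studied empirically (Eckles and Kaptein, 2014; Bietti, Agarwal, and Langford, 2021). Buzaglo and Hazan (2026) and Voitovych et al. (2026) analyze Gaussian perturbations attached to observed covariates and obtain square-root regret when the outcomes under all treatments are revealed. When only the assigned treatment's outcome is seen, Buzaglo and Hazan obtain order $N^{2/3}$. These two papers allow adversarial outcomes, which we do not.

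Outside TS, exponential weighting attains order $\sqrt{\kappa N\log m}$ but maintains a weight for every regime (Auer et al., 2002). For a single stage, Dudík et al. (2011) and Agarwal et al. (2014) attain this order, up to logarithms, using only an optimization routine. Banihashem and Hajiaghayi (2026) treat adversarial outcomes when auxiliary covariate samples are available. These single-stage methods exploit the fact that all covariates precede treatment. In a SMART, the intermediate covariates that would have arisen under other treatments are missing.

In this article, we prove a model-free regret bound of order $\sqrt{\kappa N}\log m$ for an urn version of up-front TS. A damped version attains the minimax order $\sqrt{\kappa N\log m}$. Both bounds hold up to powers of $\log N$ and a delay term, for independent and identically distributed (i.i.d.) subjects with bounded outcomes, any number of stages, and arbitrary covariates. To our knowledge, the first is the first square-root bound for TS from IPW estimators that is polylogarithmic in the number of regimes. The second appears to be the first nearly minimax, model-free guarantee for a multistage design that accesses the regimes only through polynomially many value searches.

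Section 2 gives the framework and Section 3 the designs. Section 4 states the results on in-trial performance and post-trial inference and outlines the argument. Complete proofs are in Appendices A–D.

## 2. Background and preliminaries

### 2.1 Notation and assumptions

At stage $k=1,\ldots,K$, a subject with history $h_k=(x_1,a_1,\ldots,a_{k-1},x_k)$ receives a treatment $a_k$ from a finite feasible set $\Psi_k(h_k)$. The covariates $x_k$ are unrestricted. The outcome satisfies $|Y|\le1$, and larger values are better. We call $\omega=(x_1,a_1,\ldots,x_K,a_K,y)$ a *path*. Under uniform randomization at every stage, the propensity of a path is
$$p_0(\omega)=\prod_{k=1}^K|\Psi_k(h_k)|^{-1}.$$
We assume that $p_0\ge1/\kappa$ for an integer $\kappa\ge2$. In the pain trial, $\kappa=4$.

Subjects' baseline covariates and potential outcomes, including potential intermediate covariates, are i.i.d. and independent of all randomization devices. We assume consistency and no interference.

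Let $\mathbf d^1,\ldots,\mathbf d^m$ be any feasible regimes, not necessarily distinct, with values (mean potential outcomes) $\theta^1,\ldots,\theta^m$. Let $j^*$ index a best one, and put $\theta^*=\theta^{j^*}$ and $\Delta^j=\theta^*-\theta^j$. Ties are allowed. Let $C^j(\omega)$ indicate that all treatments in $\omega$ agree with $\mathbf d^j$.

Write $\omega^*(\bar a)$ for the potential path under treatment sequence $\bar a$, and define the measure
$$\nu(S)=E\sum_{\bar a\text{ feasible}}I\{\omega^*(\bar a)\in S\}.$$
The path has density $C^j$ with respect to $\nu$ under regime $j$, and density $p_0$ under uniform randomization. Hence
$$\int C^j\,d\nu=1,\qquad \int yC^j\,d\nu=\theta^j,\qquad \int d\nu\le\kappa. \tag{1}$$
The measure $\nu$ is unknown and appears only in the analysis.

Throughout, $N,m\ge3$, $\ell=\log N$ and $L=\log m$. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

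### 2.2 Subject accrual and regret

Index subjects by $t=1,\ldots,N$ in order of enrollment. To allow staggered progress, assume that the complete path $\omega_t$ is available before subject $t+D+1$ enrolls, for a known integer $D\ge0$. The regret of a design is
$$\operatorname{Reg}=N\theta^*-E\sum_{t=1}^NY_t.$$

### 2.3 Thompson sampling

Suppose that subject $t$'s path has known propensity $p_t(\omega_t)$, and put $\lambda_t=Y_t/p_t(\omega_t)$. The IPW estimator based on the first $t$ subjects is
$$\widehat\theta_t^j=t^{-1}\sum_{s\le t}\lambda_sC^j(\omega_s).$$
As confidence distribution we take the normal law with mean $\widehat\theta_t$ and covariance entries $t^{-2}\sum_{s\le t}\lambda_s^2C^i(\omega_s)C^j(\omega_s)$. This is the usual covariance estimator without centering. If $g_1,\ldots,g_t$ are independent standard normal variables and
$$Z_t(j)=\sum_{s\le t}(1+g_s)\lambda_sC^j(\omega_s), \tag{2}$$
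then $Z_t/t$ is a draw from this law.

A *value search* finds a regime that maximizes $\sum_sc_sC^j(\omega_s)$ for given real weights $c_s$. This is the computation used to estimate an optimal regime by IPW after an ordinary SMART (Zhang et al., 2013). By (2), one value search produces a Thompson draw, and no $m\times m$ matrix is needed.

## 3. Adaptive randomization for SMARTs using an urn

Urns are a classical device for RAR (Wei and Durham, 1978). Ours starts with $u$ blank balls. At enrollment, a subject draws a ball, which is then replaced. A blank ball calls for uniform randomization at every stage, and a ball labeled $j$ assigns regime $\mathbf d^j$.

For each $t$, a label $J_t$ is generated from the data on the first $t$ subjects. A ball with this label enters the urn just before subject $t+D+1$ enrolls. With $n_t=\max(t-1-D,0)$, the propensities are therefore known exactly:
$$p_t(\omega)=\frac{u\,p_0(\omega)+\sum_{s\le n_t}C^{J_s}(\omega)}{u+n_t}. \tag{3}$$
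We take
$$\kappa(D+1)\le u\le N, \tag{4}$$
and put $\tau=2\kappa N/u$. Then $4\le\tau\le2N$, $p_t\ge1/\tau$ and $|\lambda_t|\le\tau$. The two designs differ only in how labels are generated.

### 3.1 The Thompson urn

Let $J_t$ maximize (2), with fresh normal variables for each $t$. Ties may be broken by any rule that does not use future data.

### 3.2 The damped urn

Norwood et al. (2024) damp TS by flattening the probabilities of the regimes. We instead flatten the probabilities of the observed paths. For a probability vector $Q$ on the regimes, put $q(\omega)=\sum_jQ^jC^j(\omega)$ and
$$\Phi_t(Q)=\sum_{s\le t}\Big[\lambda_sq(\omega_s)+\frac{\lambda_s^2}{\tau}\varphi\{q(\omega_s)\}\Big],\qquad \varphi(x)=\int_0^x\log\frac{15}{z+1/\tau}\,dz. \tag{5}$$
Choose $R_t$ with $\Phi_t(R_t)\ge\max_Q\Phi_t(Q)-\tau$, and draw $J_t$ from $R_t$.

The entropy-like term in (5) replaces the Gaussian perturbation. Tarbouriech, Lattimore, and O'Donoghue (2023) use a weighted entropy as a surrogate for TS in a Bayesian model. Okoroafor, Kleinberg, and Kim (2026) use an entropy on observed covariates, together with the Frank–Wolfe algorithm, in a full-information problem.

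The same algorithm computes $R_t$. The function $\Phi_t$ is concave, with second derivative at least $-N\tau^2$ along any segment joining two probability vectors. After $k$ Frank–Wolfe steps the error is thus at most $2N\tau^2/(k+2)$ (Jaggi, 2013, Theorem 1). Each step is a value search, so $\lceil2N\tau\rceil$ searches suffice.

## 4. In-trial performance and post-trial inference

### 4.1 Regret

All results are under the assumptions of Section 2. Put
$$B_1=u\ell+\frac{\kappa NL^2\ell^3}{u},\qquad B_2=u\ell^2+\frac{\kappa NL\ell^4}{u}.$$

**Theorem 1.** *Under (4), the Thompson urn has $\operatorname{Reg}\lesssim\ell B_1$. In particular, the choice $u=\max\{\kappa(D+1),\lceil L\ell\sqrt{\kappa N}\rceil\}$ gives*
$$\operatorname{Reg}\lesssim\sqrt{\kappa N}\,\log m\,(\log N)^3+\kappa(D+1)(\log N)^2.$$

**Theorem 2.** *Under (4), the damped urn has $\operatorname{Reg}\lesssim\ell B_2$. In particular, the choice $u=\max\{\kappa(D+1),\lceil\ell\sqrt{\kappa NL}\rceil\}$ gives*
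$$\operatorname{Reg}\lesssim\sqrt{\kappa N\log m}\,(\log N)^4+\kappa(D+1)(\log N)^3.$$

If either displayed choice of $u$ exceeds $N$, the corresponding bound is trivial because $\operatorname{Reg}\le2N$.

For comparison, suppose that $m\ge\kappa$ and $N\ge\kappa\log m/\log\kappa$. Agarwal et al. (2012, Theorem 5.1) construct single-stage problems with $\kappa$ treatments, binary outcomes and at most $m$ rules, on which every design has worst-case regret at least a constant times $\sqrt{\kappa N\log m/\log\kappa}$, even with $D=0$. A SMART with $\kappa$ treatment sequences and no intermediate covariates contains these problems. Apart from the delay term and powers of $\log N$, Theorem 2 is therefore minimax optimal, and Theorem 1 is within a factor $\sqrt{\log m}$ of optimal.

The class need not be finite. For an infinite class, let $\theta^*$ be the supremum of the values, take $Q$ in (5) to be finitely supported, and assume that the designs select regimes measurably.

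**Corollary 1.** *Suppose that the sets of paths consistent with the regimes form a class of Vapnik–Chervonenkis dimension at most $d$, where $d\ge1$. Then Theorems 1 and 2 hold with $\log m$ replaced by $5d\log N$.*

### 4.2 Outline of the argument

The lower bound $p_t\ge1/\tau$ does not by itself explain these results. It is roughly of order $N^{-1/2}$, which permits estimation errors of order $N^{-1/4}$. The draws must supply the remaining exploration.

To show that they do, we introduce an exponentially weighted distribution on the regimes, computed from the trial's data and used only in the analysis. Its regret is small provided that the urn gives enough probability to the paths that matter to it. There are three steps.

First, on the observed paths, the Thompson draws provide this coverage apart from a remainder of small total weight (Lemma 3). We prove this by lowering the temperature of the exponential weights to zero and controlling the change by Gaussian integration by parts. The Gaussian-smoothed potential is in the tradition of Abernethy et al. (2014).

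Second, coverage of the observed paths implies coverage in the population (Lemma 2). We use the sampling approximation to mixtures of Dudík et al. (2011), applied separately at each level of probability. This step removes the need for counterfactual covariates. It also uses the urn, whose propensities cannot fall abruptly.

Third, we give the exponential weights a prior that favors poor regimes. Their regret then dominates that of the Thompson draws up to a constant. The prior depends on the unknown gaps, which is harmless because the design never uses it.

### 4.3 Post-trial inference

Return to a finite class. For $\alpha\in(0,1)$, define
$$\widehat V^j=\sum_{t\le N}\lambda_t^2C^j(\omega_t),\qquad w^j=\frac1N\Big\{\frac{\widehat V^j}{2\tau}+2\tau\log\frac{2m}{\alpha}\Big\}.$$

**Theorem 3.** *Assume (4). Let $B=B_1$ for the Thompson urn and $B=B_2$ for the damped urn.*

*(a) For both designs, $e_N=E\max_j\widehat\theta_N^j-\theta^*$ satisfies $0\le e_N\lesssim B/N$, and for every $j$,*
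$$E\big|(\widehat\theta_N^j-\widehat\theta_N^{j^*})-(\theta^j-\theta^*)\big|\le2\Delta^j+2e_N.$$

*(b) For both designs, the intervals $\widehat\theta_N^j\pm w^j$ cover all the $\theta^j$ simultaneously with probability at least $1-\alpha$.*

*(c) For the damped urn, $\zeta=\max_j(w^j-\Delta^j/3)$ satisfies $E\zeta\lesssim\{B_2+\tau\log(1/\alpha)\}/N$.*

Part (b) is a standard martingale bound, and (c) shows that the damped design keeps its intervals informative. On the coverage event, the interval for any regime with $\Delta^j>12\zeta$ lies entirely below the interval for $j^*$. With $\alpha$ fixed, $u$ as in Theorem 2 and the delay term negligible, $E\zeta$ is at most of order $\sqrt{\kappa\log m/N}$, up to powers of $\log N$. This is the usual worst-case order for simultaneous intervals in a uniformly randomized SMART.

## 5. Discussion

TS from the normal approximation to IPW estimators can guide a multistage trial among exponentially many regimes without an outcome model. The proof does not require that approximation to be accurate. It uses only that each observation is perturbed in proportion to its own weight.

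Our results concern a modification of the method of Norwood et al. (2024). We average the draws through an urn in place of clipping the current probabilities, and we use plain IPW estimators with an uncentered covariance. Fixed clipping gives linear regret whenever some regime is inferior. We do not know whether vanishing clipping without the urn would suffice, or whether the additional factor $\sqrt{\log m}$ in Theorem 1 is necessary.

Augmented estimators, sequential randomization and time trends are not covered. Exact value search can be computationally hard for some classes. The constants and logarithmic factors have not been optimized, and performance at conventional sample sizes remains to be studied.

## Appendix A: Properties of the urn

We assume (4) throughout the appendices. The results of this appendix hold for any rule that generates $J_t$ from the first $t$ paths and earlier labels.

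Let $\mathcal F_t$ be generated by $\omega_1,J_1,\ldots,\omega_t,J_t$, and let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $\omega_t$. Given $\mathcal F_{t-1}$, the path $\omega_t$ has density $p_t$ with respect to $\nu$. Hence, for bounded $\mathcal F_{t-1}$-measurable functions $f$,
$$E\{\lambda_tf(\omega_t)\mid\mathcal F_{t-1}\}=\int yf\,d\nu,\qquad E\{\lambda_t^2f(\omega_t)\mid\mathcal F_{t-1}\}=\int\frac{y^2f}{p_t}\,d\nu. \tag{A.1}$$
In particular, $E\widehat\theta_N^j=\theta^j$.

Let $R_t$ be the conditional law of $J_t$ given $\mathcal G_t$, and put $r_t=\sum_jR_t^jC^j$. Write $\Delta(Q)=\sum_jQ^j\Delta^j$. We often use $\sum_{t\le N}1/t\le2\ell$ and the following consequence of Jensen's inequality:
$$Ee^{\xi_i}\le1\quad(i=1,\ldots,k)\qquad\Longrightarrow\qquad E\max_i\xi_i\le\log k. \tag{A.2}$$

**Lemma 1.** *The urn satisfies:*

*(a) $\operatorname{Reg}\le2\ell\{2u+\sum_{t=1}^{N-1}E\Delta(R_t)\}$;*

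*(b) $\sum_{t=1}^{N-1}E\int r_t/p_{t+1}\,d\nu\le4\kappa N\ell$;*

*(c) $1/p_{t+1}\le(4/t)\sum_{s\le t}1/p_s$ for $1\le t<N$.*

*Proof.* (a) The conditional expected regret of subject $t$ is at most $(2u+\sum_{s\le n_t}\Delta^{J_s})/(u+n_t)$. Moreover,
$$\sum_{t\le N}(u+n_t)^{-1}\le(D+1)/u+\ell\le2\ell.$$

(b) We use a pointwise harmonic sum, as in Xu and Zeevi (2020). Let $U_t$ be the numerator in (3). It is nondecreasing in $t$, so $1/p_{t+1}\le2N/U_t$. Because $U_t$ is $\mathcal F_{t-1}$-measurable, the sum in (b) is at most
$$2N\,E\int\sum_{t<N}C^{J_t}/U_t\,d\nu.$$
Fix $\omega$. At the $i$th time $t$ with $C^{J_t}(\omega)=1$, we have $U_t(\omega)\ge u/\kappa+i-1-D\ge i$. The integrand is thus at most $2\ell$, and (1) gives the result.

(c) For $s\le t$, we have $1/p_s\ge(u+n_s)/U_{t+1}$. Since $u\ge D+1$, also $u+n_s\ge\max(u,s)\ge(u+s)/2$. Therefore
$$\sum_{s\le t}(u+n_s)\ge t(u+t)/4\ge t(u+n_{t+1})/4.\qquad\square$$

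Let $\mathcal C$ consist of the indicator functions $C^j$ and $C^i(1-C^j)$, $1\le i,j\le m$, so that $\log|\mathcal C|\le3L$. A *mixture* is a convex combination of members of $\mathcal C$. The part of a mixture $f$ that the draws fail to cover on the observed paths is measured by
$$\mathcal E_t(f)=\sum_{s\le t}\lambda_s^2f(\omega_s)\,I\{f(\omega_s)>4r_t(\omega_s),\ f(\omega_s)\ge1/\tau\}.$$

**Lemma 2.** *Let $f_0$ be a fixed mixture and, for $1\le t<N$, let $f_t$ be a mixture with $\mathcal G_t$-measurable weights. Then*
$$\frac1\tau\sum_{t=0}^{N-1}E\int\frac{y^2f_t}{p_{t+1}}\,d\nu\lesssim u\ell+\tau L\ell^3+\sum_{t=1}^{N-1}\frac{E\,\mathcal E_t(f_t)}{\tau t}.$$

*Proof.* Fix $t\ge1$, and write $f=f_t$ and $r=r_t$. Define random measures
$$\widehat V(S)=\sum_{s\le t}\lambda_s^2I(\omega_s\in S),\qquad V(S)=\sum_{s\le t}\int_S\frac{y^2}{p_s}\,d\nu.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning and (A.1) give $E\exp[\{V(S)/2-\widehat V(S)\}/\tau^2]\le1$ for each fixed $S$. By (A.2), any nonrandom finite family $\mathcal S$ satisfies
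$$E\max_{S\in\mathcal S}\{V(S)-2\widehat V(S)\}\le2\tau^2\log|\mathcal S|. \tag{A.3}$$

*One level of probability.* Take $z\in\{1,1/2,1/4,\ldots\}$ with $z\ge4/\tau$, and put $n=\lceil768\ell/z\rceil$. Given the data, sample $n$ members of $\mathcal C$ independently according to the weights of $f$, and let $\widehat f$ be their average. Construct $\widehat r$ from $r$ in the same way. Define
$$S_z^-=\{f\ge z,\ r\le z/128\},\qquad S_z^+=\{f\ge z/4,\ r\le z/32\},$$
$$S_z=\{\widehat f\ge z/2,\ \widehat r\le z/64\}.$$

By Chernoff's bounds, an average of $n$ i.i.d. indicators with mean at most $x$ is at least $2x$ with probability at most $e^{-nx/3}$. If the mean is at least $x$, the average is at most $x/2$ with probability at most $e^{-nx/8}$. Each of the four relevant errors therefore has probability at most $e^{-nz/384}\le N^{-2}$. Given the data, a point of $S_z^-$ thus lies in $S_z$ with probability at least $1/2$, and a point outside $S_z^+$ does so with probability at most $1/N$.

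The set $S_z$ belongs to a nonrandom family with log-cardinality at most $6nL$, and $\widehat V$ has total mass at most $N\tau^2$. Fubini's theorem and (A.3) give
$$\tfrac12EV(S_z^-)\le EV(S_z)\le2E\widehat V(S_z^+)+2\tau^2+12\tau^2nL.$$
Multiplying by $z$,
$$z\,EV(S_z^-)\lesssim z\,E\widehat V(S_z^+)+\tau^2L\ell. \tag{A.4}$$

*Summing the levels.* Let $A=\{f\ge8/\tau,\ f\ge256r\}$. A point of $A$ lies in $S_z^-$ for the level with $z\le f<2z$, so $fI_A\le2\sum_zzI_{S_z^-}$. On $S_z^+$ we have $z\le4f$, $f>4r$ and $f\ge1/\tau$, so
$$\sum_zzI_{S_z^+}\le8f\,I(f>4r,\ f\ge1/\tau).$$
There are at most $\log_2\tau\lesssim\ell$ levels. Summing (A.4) gives
$$E\int_Af\,dV\lesssim E\,\mathcal E_t(f)+\tau^2L\ell^2.$$

By Lemma 1(c), $\int_Ay^2f/p_{t+1}\,d\nu\le(4/t)\int_Af\,dV$. Outside $A$, we have $f\le8/\tau+256r\le8p_{t+1}+256r$. Hence
$$E\int\frac{y^2f_t}{p_{t+1}}\,d\nu\lesssim\kappa+E\int\frac{r_t}{p_{t+1}}\,d\nu+\frac{E\,\mathcal E_t(f_t)+\tau^2L\ell^2}{t}.$$
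For $t=0$ the left side is at most $\kappa$, because $p_1=p_0$ and $\int f_0\,d\nu\le1$. Sum over $t$, and use Lemma 1(b) and $\kappa N/\tau=u/2$. $\square$

## Appendix B: Theory for the Thompson urn

***Coverage of the observed paths***

Fix $t$ and condition on $\mathcal G_t$. Write $E_g$ for expectation over the normal variables in (2). Let $\pi$ be a probability vector with $\pi_j\ge e^{-\Lambda}$ for all $j$. For $\beta>0$, define
$$\mu_\beta(j)=\frac{\pi_je^{\beta Z_t(j)}}{\sum_i\pi_ie^{\beta Z_t(i)}},\qquad \gamma_\beta(\omega)=\sum_j\mu_\beta(j)C^j(\omega),\qquad v_\beta=E_g\{\gamma_\beta(1-\gamma_\beta)\}.$$
The function $v_\beta$ is a mixture, because it equals $\sum_{i,j}E_g\{\mu_\beta(i)\mu_\beta(j)\}C^i(1-C^j)$.

**Lemma 3.** *For the Thompson urn and every data set, $\mathcal E_t(v_{1/\tau})\lesssim\tau^2L(\Lambda+\ell)$.*

*Proof.* Let $\mathcal I=\{s\le t:v_{1/\tau}(\omega_s)>4r_t(\omega_s)\}$. This set depends on neither $g$ nor $\beta$. Put
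$$W_\beta=\sum_{s\in\mathcal I}\lambda_s^2E_g\gamma_\beta(\omega_s),\qquad T_\beta=\sum_{s\in\mathcal I}\lambda_s^2v_\beta(\omega_s).$$
Then $T_\beta\le W_\beta$ and $\mathcal E_t(v_{1/\tau})\le T_{1/\tau}$.

*Step 1: integration by parts.* We have $\partial\gamma_\beta(\omega_s)/\partial g_s=\beta\lambda_s\gamma_\beta(\omega_s)\{1-\gamma_\beta(\omega_s)\}$. Gaussian integration by parts gives
$$\beta T_\beta=E_g\sum_j\mu_\beta(j)G(j),\qquad G(j)=\sum_{s\in\mathcal I}g_s\lambda_sC^j(\omega_s).$$
The variable $G(j)$ is centered normal with variance $s_j^2=\sum_{s\in\mathcal I}\lambda_s^2C^j(\omega_s)$, and $E_g\sum_j\mu_\beta(j)s_j^2=W_\beta$. For any $\eta>0$, (A.2) yields $E_g\max_j\{\eta G(j)-\eta^2s_j^2/2\}\le L$. Thus $\beta T_\beta\le L/\eta+\eta W_\beta/2$, and optimizing over $\eta$ gives
$$\beta T_\beta\le\sqrt{2LW_\beta}. \tag{B.1}$$

*Step 2: lowering the temperature.* Fix $\omega$ and abbreviate $\gamma=\gamma_\beta(\omega)$. If $\gamma\in\{0,1\}$, it is constant in $\beta$. Otherwise
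$$\beta\,\partial_\beta\gamma=\gamma(1-\gamma)(M_1-M_0),$$
where $M_i$ is the mean of $\log\{\mu_\beta(j)/\pi_j\}$ under $\mu_\beta$ conditioned on $C^j(\omega)=i$. This holds because $\log\{\mu_\beta(j)/\pi_j\}-\beta Z_t(j)$ does not depend on $j$.

Clearly $M_0\le\Lambda$. Also $M_1-\log\gamma$ is the Kullback–Leibler divergence of the conditioned law from $\pi$, so $M_1\ge\log\gamma$. Since $\gamma\log(\delta/\gamma)\le\delta$, every $\delta\in(0,1)$ satisfies
$$\beta\,\partial_\beta\gamma\ge-\gamma(1-\gamma)\{\Lambda+\log(1/\delta)\}-\delta.$$

Put $\beta=x/\tau$ with $x\ge1$, and take $\delta=1/(Nx)$. Differentiation under $E_g$ is justified because $|\partial_\beta\gamma|\le\max_j|Z_t(j)|$. Summing over $\mathcal I$, and using (B.1) and $\sum_s\lambda_s^2\le N\tau^2$, we obtain
$$\frac{d}{dx}W_{x/\tau}\ge-\frac{\tau(\Lambda+\ell+\log x)\sqrt{2LW_{x/\tau}}+\tau^2}{x^2}.$$
Consequently,
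$$\frac{d}{dx}\sqrt{W_{x/\tau}+\tau^2}\ge-\frac{\tau\{(\Lambda+\ell+\log x)\sqrt{2L}+1\}}{2x^2}. \tag{B.2}$$

*Step 3: the limit.* Two regimes whose indicators differ at some $\omega_s$ with $\lambda_s\ne0$ tie in (2) with probability zero. Hence, for every such $s$, $\gamma_\beta(\omega_s)\to C^{J_t}(\omega_s)$ almost surely as $\beta\to\infty$, however ties are broken. By dominated convergence and the definition of $\mathcal I$,
$$\lim_{\beta\to\infty}W_\beta=\sum_{s\in\mathcal I}\lambda_s^2r_t(\omega_s)\le T_{1/\tau}/4\le W_{1/\tau}/4.$$
Integrating (B.2) over $[1,\infty)$ now gives
$$\sqrt{W_{1/\tau}}\le\tfrac12\sqrt{W_{1/\tau}}+\tau+\tfrac\tau2\{(\Lambda+\ell+1)\sqrt{2L}+1\}.$$
Thus $\sqrt{W_{1/\tau}}\lesssim\tau\sqrt L(\Lambda+\ell)$. Apply (B.1) at $\beta=1/\tau$ to finish. $\square$

***Proof of Theorem 1***

Put $x_j=\Delta^j+1/N$ and choose $\pi_j$ proportional to $x_j^L$. Then $\pi_j\ge m^{-1}(2N+1)^{-L}$, so we may take $\Lambda=3L\ell$.

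From now on $\beta=1/\tau$, and $\mu_t$, $\gamma_t$ and $v_t$ denote the quantities above for the first $t$ subjects, with $Z_0=0$. Put $Q_t=E_g\mu_t$, $q_t=E_g\gamma_t$ and
$$F_t=\tau E_g\log\sum_j\pi_je^{Z_t(j)/\tau}.$$
Then $F_0=0$. Retaining one term of the sum gives $F_N\ge N\max_j\widehat\theta_N^j-\tau\Lambda$.

With $\gamma=\gamma_t(\omega_{t+1})$ and $x=(1+g_{t+1})\lambda_{t+1}/\tau$,
$$F_{t+1}-F_t=\tau E_g\log(1-\gamma+\gamma e^x).$$
The second derivative of the logarithm in $x$ is at most $\gamma(1-\gamma)e^{|x|}$. The logarithm is therefore at most $\gamma x+\gamma(1-\gamma)(e^{|x|}-1-|x|)$. Because $|\lambda_{t+1}|\le\tau$,
$$e^{|x|}-1-|x|\le(\lambda_{t+1}/\tau)^2e^{|1+g_{t+1}|}.$$
Given the data, $g_{t+1}$ is independent of $\gamma$, and $Ee^{|1+g_{t+1}|}\le e^{3/2}+e^{-1/2}<6$. Hence
$$F_{t+1}-F_t\le\lambda_{t+1}q_t(\omega_{t+1})+\frac6\tau\lambda_{t+1}^2v_t(\omega_{t+1}).$$

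Take expectations using (A.1), sum over $t$, and apply Lemmas 2 and 3. This gives
$$Ne_N+\sum_{t=0}^{N-1}E\Delta(Q_t)\le\tau\Lambda+\frac6\tau\sum_{t=0}^{N-1}E\int\frac{y^2v_t}{p_{t+1}}\,d\nu\lesssim u\ell+\tau L\ell^3+\tau L^2\ell^2\lesssim B_1. \tag{B.3}$$
Here $e_N\ge0$ because $\widehat\theta_N^{j^*}$ is unbiased.

It remains to compare $Q_t$ with the Thompson draws. Fix $g$, let $J$ maximize $Z_t$, and let angle brackets denote averages over $j$ under $\mu_t$. Since entropy is at most $L$, we have $\langle\log\mu_t\rangle\ge-L\ge\log\mu_t(J)-L$. Equivalently,
$$\langle Z_t\rangle/\tau+L\langle\log x_j\rangle\ge Z_t(J)/\tau+L\log x_J-L.$$
As $Z_t(J)\ge\langle Z_t\rangle$, Jensen's inequality gives $x_J\le e\langle x_j\rangle$. Thus $\Delta(R_t)\le e\{\Delta(Q_t)+1/N\}$. Together with (B.3) and Lemma 1(a), this proves $\operatorname{Reg}\lesssim\ell B_1$. Substituting the stated $u$ gives the second assertion. $\square$

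## Appendix C: Theory for the damped urn

***Proof of Theorem 2***

Put $b=5\ell$ and $\sigma=3b\tau$. On $[0,1]$ we have $2\le\varphi'\le\log(30N)\le b$, so $2x\le\varphi(x)\le bx$. Also $\varphi''(x)=-1/(x+1/\tau)$.

For $\epsilon\in(0,1/4]$, to be chosen, define
$$\Gamma_t(Q)=\Phi_t(Q)+\epsilon t\Delta(Q)-\sigma\sum_jQ^j\log Q^j.$$
In this appendix, $Q_t$ denotes the maximizer of $\Gamma_t$, and we put $F_t=\Gamma_t(Q_t)$, $q_t=\sum_jQ_t^jC^j$ and $M=\sum_{t=0}^{N-1}E\Delta(Q_t)$. Then $F_0=\sigma L$. Evaluating $\Gamma_N$ at point masses gives
$$F_N\ge\max_j\{N\widehat\theta_N^j+2\widehat V^j/\tau\}. \tag{C.1}$$

*Growth of $F_t$.* The gradient of $\Phi_t$ is bounded, so $Q_t$ has positive entries. Concavity and the first-order condition imply
$$\Gamma_t(Q)\le F_t-\sigma\sum_jQ^j\log(Q^j/Q_t^j).$$
Write $\lambda=\lambda_{t+1}$ and $\xi_j=(\lambda+b\lambda^2/\tau)C^j(\omega_{t+1})+\epsilon\Delta^j$. Then $\Gamma_{t+1}(Q)\le\Gamma_t(Q)+\sum_jQ^j\xi_j$ and $|\xi_j|\le\sigma$. The Gibbs variational formula and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ yield
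$$F_{t+1}-F_t\le\sigma\log\sum_jQ_t^je^{\xi_j/\sigma}\le\sum_jQ_t^j(\xi_j+\xi_j^2/\sigma).$$
Since $\xi_j^2\le8b^2\lambda^2C^j(\omega_{t+1})+\epsilon\Delta^j$, the right side is at most
$$(\lambda+4b\lambda^2/\tau)q_t(\omega_{t+1})+2\epsilon\Delta(Q_t).$$
Taking expectations and summing,
$$EF_N-N\theta^*+\frac M2\le\sigma L+\frac{4b}\tau\sum_{t=0}^{N-1}E\int\frac{y^2q_t}{p_{t+1}}\,d\nu. \tag{C.2}$$

*Coverage of the observed paths.* Let $t\ge1$. The inequality $\Gamma_t(Q_t)\ge\Gamma_t(R_t)$ gives
$$\Phi_t(R_t)-\Phi_t(Q_t)+\epsilon t\Delta(R_t)\le\epsilon t\Delta(Q_t)+\sigma L. \tag{C.3}$$
Using the formula for $\varphi''$, and then the near-optimality of $R_t$ and (C.3),
$$\begin{aligned}
\frac1{8\tau}\sum_{s\le t}\lambda_s^2\frac{(q_t-r_t)^2}{\max(q_t,r_t)+1/\tau}(\omega_s)
&\le\Phi_t\Big(\frac{Q_t+R_t}2\Big)-\frac{\Phi_t(Q_t)+\Phi_t(R_t)}2\\
&\le\tau+\frac{\epsilon t\Delta(Q_t)+\sigma L}2.
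\end{aligned}$$
Where $q_t>4r_t$ and $q_t\ge1/\tau$, the fraction on the left is at least $q_t/4$. Hence
$$\mathcal E_t(q_t)\lesssim\tau\{\epsilon t\Delta(Q_t)+\sigma L\}.$$

*Conclusion.* By Lemma 2, the right side of (C.2) is at most $c\ell(u\ell+\tau L\ell^3+\epsilon M)$, for an absolute constant $c\ge1$ that does not depend on $\epsilon$. Choose $\epsilon=1/(4c\ell)$. Then
$$EF_N-N\theta^*+M/4\lesssim B_2. \tag{C.4}$$
By (C.1), $EF_N\ge N\theta^*$, so $M\lesssim B_2$.

Finally, $\Phi_t(R_t)-\Phi_t(Q_t)\ge-\tau$, so (C.3) gives
$$\Delta(R_t)\le\Delta(Q_t)+(\sigma L+\tau)/(\epsilon t).$$
Therefore $\sum_{t=1}^{N-1}E\Delta(R_t)\lesssim M+\tau L\ell^3\lesssim B_2$. Lemma 1(a) proves $\operatorname{Reg}\lesssim\ell B_2$, and substituting the stated $u$ completes the proof. $\square$

## Appendix D: Infinite classes and post-trial inference

***Proof of Corollary 1***

Draw a pool of $N^3$ i.i.d. subjects, with all their potential outcomes. Consider an auxiliary trial that samples its $N$ subjects from this pool with replacement.

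Each subject has at most $\kappa$ feasible paths, so the pool has at most $\kappa N^3\le N^4$. By Sauer's lemma, the regimes have at most $(N^4+1)^d\le N^{5d}$ distinct consistency patterns on these paths. Given the pool, the auxiliary trial therefore has i.i.d. subjects and effectively at most $N^{5d}$ regimes. Repetitions in the list of regimes and arbitrary choices among tied regimes are allowed, so Theorems 1 and 2 apply conditionally with $m=N^{5d}$. The best value in the pool has expectation at least $\theta^*$.

With probability at least $1-1/(2N)$, no member of the pool is sampled twice. Conditional on that event, and averaged over the pool, the auxiliary trial has the law of the actual trial. Their expected total outcomes thus differ by at most $2N/(2N)=1$. $\square$

***Proof of Theorem 3***

(a) The bound on $e_N$ follows from (B.3) for the Thompson urn, and from (C.1) and (C.4) for the damped urn. The error $\xi=\widehat\theta_N^j-\widehat\theta_N^{j^*}+\Delta^j$ has mean zero. Its positive part satisfies
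$$\xi_+\le\max_i\widehat\theta_N^i-\widehat\theta_N^{j^*}+\Delta^j.$$
Hence $E|\xi|=2E\xi_+\le2e_N+2\Delta^j$.

(b) For $|x|\le1/2$, we have $e^{x-x^2}\le1+x$. Apply this with $x=\pm\lambda_tC^j(\omega_t)/(2\tau)$ and condition successively using (A.1). For each sign,
$$E\exp\Big\{\pm\frac{N(\widehat\theta_N^j-\theta^j)}{2\tau}-\frac{\widehat V^j}{4\tau^2}\Big\}\le1. \tag{D.1}$$
Markov's inequality and a union bound over the $2m$ cases give the stated coverage.

(c) By (D.1) and (A.2),
$$E\max_j\{N(\theta^j-\widehat\theta_N^j)-\widehat V^j/(2\tau)\}\le2\tau L.$$
Adding the expectation of (C.1) and using (C.4),
$$E\max_j\Big\{\frac{3\widehat V^j}{2\tau}-N\Delta^j\Big\}\le EF_N-N\theta^*+2\tau L\lesssim B_2.$$
Divide by $3N$ and add $2\tau\log(2m/\alpha)/N$ to obtain the bound on $E\zeta$. $\square$
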